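\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\M}{\mathbf{M}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\F}{\mathfrak{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\disc}{disc}
\allowdisplaybreaks

\title{Iterative Load Balancing of Vector Jobs:\\
Discrepancy Independent of the Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study iterative load balancing via matchings when jobs are indivisible and
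each has a vector of resource demands. Let $\delta$ be a known bound such that
every set of jobs can be split into two bundles whose loads differ by at most
$\delta$ in the Euclidean norm. The least such $\delta$ is the hereditary
discrepancy of the jobs. We analyze a memoryless rule: two matched nodes split
their jobs anew if their loads differ by more than $40\delta$, and in either case
a fair coin decides which node receives which bundle. On every connected graph,
in the balancing circuit, random matching and asynchronous models, this rule
reaches discrepancy $O(\delta)$ with high probability, within a constant factor
of the spectral time bound for continuous load balancing. The constants do not
depend on the graph, the number of jobs or the dimension.

For $d\ge2$ resources with demands in $[-1,1]$ we obtain discrepancy $O(\sqrt d)$
in the maximum norm within the same time. Here the nodes store $O(\log d)$
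auxiliary vectors and know the time bound. Both discrepancy bounds are optimal in
the worst case up to constant factors, even for centralized algorithms. For
scalar weights and any fixed $\eps>0$, splitting as evenly as possible reaches
$2+\eps$ times the largest weight.
\end{abstract}

\section{Introduction}

In iterative load balancing, $n$ processors are the nodes of a graph and even out
their work by exchanging jobs with neighbors. In the matching model each node
has at most one partner per round. The quality of an allocation is its
\emph{discrepancy}, the largest difference between two loads. If load is
arbitrarily divisible, matched nodes simply average. This \emph{continuous}
process is a Markov chain, and its convergence time is bounded in terms of the
spectral gap \cite{RSW}.

The central question of the area is how much is lost when jobs cannot be divided.
For identical jobs the answer is very little. After a series of improvements
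\cite{RSW,FS,SS}, Berenbrink, Els\"asser, Friedetzky, Hosseinpour, Kaaser, Kling
and Sauerwald \cite{BEF} proved that randomized rounding reaches discrepancy $3$
on every graph within a constant factor of the spectral bound.

Jobs, however, differ in size and use several resources at once, such as
processor time, memory and bandwidth. Already for scalar weights, the bounds
known to hold within the continuous balancing time grow with the maximum degree
\cite{ABS} or with $n$ \cite{DS}. For vector demands, even the centralized
problem is nontrivial. It belongs to \emph{discrepancy theory}, whose use of the
word is set apart from that of load balancing in a footnote of \cite{BEF}. If
every set of jobs can be halved with error $\delta$, then a planner who sees all
jobs can allocate them to $n$ nodes with discrepancy $O(\delta)$
\cite{DoS,BD}. The planner works from the top down, beginning with a split of the
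entire job set. A local process cannot do this, and it makes a new error in every
exchange.

\paragraph{Question.} Can pairwise exchanges of arbitrary indivisible jobs attain
the centralized discrepancy bounds, on every graph and in the time needed for
divisible load?

\paragraph{Our Results.} We answer this question positively for the Euclidean
norm, for the worst case over all $d$-dimensional norms, and for the worst case in
the maximum norm.

\begin{theorem*}[simplified version of Theorems
\ref{thm:euclid}--\ref{thm:scalar}]
Consider the balancing circuit, random matching or asynchronous model on any
connected graph. Within a constant factor of the spectral bound, pairwise
exchanges reach the following discrepancies with high probability.
\begin{enumerate}
\item $650\,\delta$ in the Euclidean norm of any dimension, where $\delta$ is a
known bound on the hereditary discrepancy. The rule is memoryless.
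\item $O(\sqrt d)$ in the maximum norm for demands in $[-1,1]^d$, $d\ge2$. The
nodes store $O(\log d)$ vectors and know the time bound.
\item $(2+\eps)w_{\max}$ for weights in $[0,w_{\max}]$ and any fixed $\eps>0$.
The rule is memoryless.
\end{enumerate}
\end{theorem*}

The second bound has the order of Spencer's theorem for two parts \cite{Sp}, and
no allocation to any number $n\ge2$ of nodes does better in the worst case
\cite{MM}. The full statements use no spectral information. They hold for every
fixed sequence of matchings along which the continuous process converges, with a
running time expressed through that convergence. As in \cite{BEF}, we count rounds
and do not limit the number of jobs that cross an edge.

\begin{table}[t]\centering\small
\caption{Discrepancy within a constant factor of the spectral bound. Here
$\Delta$ is the maximum degree and $\delta$ bounds the hereditary discrepancy in
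the indicated norm. The entry for \cite{ABS} bounds the maximum load minus the
average.}
\medskip
\begin{tabular}{llll}
\toprule
Reference & Jobs & Discrepancy & Auxiliary memory\\
\midrule
\cite{BEF} & identical & $3$ & no\\
\cite{ABS} & weighted & $O(\Delta\, w_{\max})$ & yes\\
\cite{DS} & weighted & $O(\sqrt{\log n}\,w_{\max})$ & no\\
Thm.~\ref{thm:scalar} & weighted & $(2+\eps)w_{\max}$ & no\\
Thm.~\ref{thm:euclid} & arbitrary, $\ell_2$ & $O(\delta)$ & no\\
Cor.~\ref{cor:norms} & unit ball of any norm on $\R^d$ & $O(d)$ & no\\
Thm.~\ref{thm:two}(a) & arbitrary, $\ell_\infty^d$ & $O(\delta\sqrt{\log d})$ & yes\\
Thm.~\ref{thm:two}(b) & unit ball of $\ell_\infty^d$ & $O(\sqrt d)$ & yes\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}

Rabani, Sinclair and Wanka \cite{RSW} compared the discrete and the continuous
process by summing rounding errors. Friedrich and Sauerwald \cite{FS} analyzed
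randomized rounding, and Sauerwald and Sun \cite{SS} obtained constant discrepancy
for random matchings on regular graphs. These works and \cite{BEF} concern
identical jobs.

For weighted jobs, Akbari, Berenbrink and Sauerwald \cite{ABS} let the nodes
imitate the continuous flow on each edge, also with processor speeds. Demirel and
Sbalzarini \cite{DS} carry the $O(\sqrt{\log n})$ bound of \cite{SS} over to real
weights. Threshold protocols for weighted jobs \cite{BFM} give the nodes a target
load in advance; for targets within $O(w_{\max})$ of the average, their time bounds
involve hitting times. We know of no earlier bound for weighted or vector jobs that
is independent of the graph and holds within the spectral bound.

From discrepancy theory we use the Koml\'os theorem, recently proved by Guo, Fang
and Lu (see \cite{GFL,KL}). It is needed only for the bound $O(\sqrt d)$ in the
maximum norm.

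\paragraph{Road Map.} Section~\ref{sec:model} defines the processes and states the
results. Section~\ref{sec:outline} outlines the analysis, and
Section~\ref{sec:open} lists open problems. The formal analysis starts with two
general tools in Section~\ref{sec:tools}. Section~\ref{sec:linear} passes from a
bound for the average node to a bound for all nodes, Section~\ref{sec:max} treats
the maximum norm, and Section~\ref{sec:proofs} proves the main results. The
appendix states the quoted tools.

\section{Model and Main Results}\label{sec:model}

Let $G=(V,E)$ have $n$ nodes. There are finitely many jobs, each with a demand in
a normed space $(\R^d,\|\cdot\|)$. A \emph{bundle} is a set of jobs, and its
\emph{load} is the sum of their demands. We write $X_u^{(t)}$ for the load of node
$u$ after round $t$, $x^{(0)}$ for the initial loads, $\overline x$ for their
average, and $\disc(X):=\max_{u,v}\|X_u-X_v\|$. Logarithms are natural.

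A \emph{$\delta$-splitter} is a procedure that divides any subset of the jobs into
two bundles whose loads differ by at most $\delta>0$ in norm. One exists exactly
when $\delta$ is at least the hereditary discrepancy of the jobs. The norm is
\emph{$D$-smooth} if
\[
\|x+y\|^2+\|x-y\|^2\le2\|x\|^2+2D^2\|y\|^2\qquad\text{for all }x,y.
\]
Necessarily $D\ge1$. Euclidean norms are $1$-smooth, and $\ell_p$ is
$\sqrt{p-1}$-smooth for $p\ge2$ \cite{Pi}.

\subsection{Process Definition}

In all our processes, two matched nodes with loads $x,y$ first form two bundles
from their jobs. These have loads $m\pm e$, where $m:=(x+y)/2$. A fresh fair coin
then decides which node receives which bundle. The processes differ only in how
the bundles are formed.

\medskip\noindent\textbf{Threshold process} (Euclidean norm, threshold $R$).
If $\|x-y\|>R$, apply the splitter to the union of the two bundles. Otherwise
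keep the two bundles.

\medskip
For a general norm and a \emph{center} $\zeta\in\R^d$, we replace the condition
$\|x-y\|>R$ by
\begin{equation}\label{eq:gap}
\|x-\zeta\|^2+\|y-\zeta\|^2-2\|m-\zeta\|^2>R^2/2 .
\end{equation}
In a Euclidean norm the left side equals $\|x-y\|^2/2$ for every $\zeta$, so the
two conditions agree.

\medskip\noindent\textbf{Two-phase process.} In Phase~1 every matched pair splits
its jobs anew. The nodes also simulate the continuous process, so that each ends
with an estimate of $\overline x$. Next the jobs rest for an interval, during which
matched nodes both adopt the lexicographically smaller of their estimates. Phase~2
is the threshold process with the resulting estimate as center. The splitters are
specified in the proofs.

\medskip\noindent\textbf{Monotone process} ($d=1$). Form any two bundles with
$2|e|\le\min\{\delta,|x-y|\}$.

\medskip
For weights in $[0,w_{\max}]$, the most even split is monotone with
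$\delta=w_{\max}$. So is moving jobs from the heavier to the lighter bundle for as
long as this reduces the difference.

\subsection{Properties of Matchings}

The matrix $\M^{(s)}$ averages the entries of the pairs matched in round $s$ and
fixes all other entries. Let $\M^{[s,t]}:=\M^{(s)}\cdots\M^{(t)}$, which is the
identity if $s>t$. The continuous process is $\xi^{(t)}:=x^{(0)}\M^{[1,t]}$.
Following \cite{SS}, an interval $I$ of rounds is \emph{$(K,1)$-smoothing} if
$\disc(y\M^I)\le\disc(y)/K$ for all $y\in\R^V$. The same inequality then holds for
vector loads in every norm, as one sees by applying linear functionals.

\begin{definition}
A \emph{block} is an $(n,1)$-smoothing interval. A sequence of matchings is
\emph{$(K,k)$-good} if it starts with consecutive intervals $I_0,I_1,\dots,I_k$,
where $I_0$ is $(K,1)$-smoothing and $I_1,\dots,I_k$ are blocks.
\end{definition}

Every row of the matrix of a block $I$ has average $1/n$ and discrepancy at most
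$1/n$. Therefore
\begin{equation}\label{eq:block}
0<\M^I_{u,v}\le2/n\qquad\text{for all }u,v\in V.
\end{equation}

\subsection{Main Results}

We say that a process \emph{reaches discrepancy $B$} if the following holds. For
every $c>0$ there are $k$ and $n_0$, depending only on $c$, such that for $n\ge n_0$
and every fixed $(K,k)$-good sequence, with probability at least $1-n^{-c}$ the
discrepancy is at most $B$ at the end of $I_k$ and in all later rounds. The
parameter $K\ge1$ is given in each statement.

\begin{theorem}\label{thm:euclid}
Let the norm be Euclidean and $\disc(x^{(0)})\le K\delta$. With any
$\delta$-splitter, the threshold process with $R=40\delta$ reaches discrepancy
$650\,\delta$.
\end{theorem}

\begin{theorem}\label{thm:two}
Suppose that the nodes know when $I_0$ and $I_1$ end.
\begin{enumerate}
\item[(a)] Let the norm be $D$-smooth and $\disc(x^{(0)})\le K\delta$. With any
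$\delta$-splitter, a two-phase process reaches discrepancy $650\,D\delta$.
\item[(b)] Let $d\ge2$, let all demands lie in $[-1,1]^d$, and let
$\disc(x^{(0)})\le K\sqrt d$ in the maximum norm. A two-phase process that stores
$O(\log d)$ vectors per node reaches discrepancy $C\sqrt d$ in the maximum norm,
where $C$ is an absolute constant.
\end{enumerate}
\end{theorem}

For $p=\max\{2,\log d\}$ we have
$\|\cdot\|_\infty\le\|\cdot\|_p\le3\|\cdot\|_\infty$. Hence (a) gives
$O(\delta\sqrt{\log d})$ in the maximum norm for arbitrary jobs and $d\ge2$. In (b)
we make no claim about the cost of the local computation.

\begin{theorem}\label{thm:scalar}
Let $d=1$, $0<\eps\le1$ and $\disc(x^{(0)})\le K\delta$. Every monotone process
reaches discrepancy $(2+\eps)\delta$, with $k$ and $n_0$ depending also on $\eps$.
\end{theorem}

\begin{corollary}\label{cor:norms}
Let all demands have norm at most $1$ and $\disc(x^{(0)})\le K$. A memoryless
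threshold process reaches discrepancy $650\sqrt d$ if the norm is Euclidean, and
$650\,d$ for an arbitrary norm. For every $n\ge2$ there are such instances in which
every allocation has discrepancy $\Omega(\sqrt d)$ in $\ell_2$, and $\Omega(d)$ in
$\ell_1$.
\end{corollary}

Integer processor speeds are covered by Corollary~\ref{cor:speeds}.

\paragraph{Application to Balancing Circuits.} If every interval of $\tau$ rounds is
$(\max\{K,n\},1)$-smoothing, then $(k+1)\tau$ rounds suffice. For a periodic
sequence of $\Delta$ matchings, one may take the spectral bound
$\tau=O(\Delta\log(Kn)/(1-\lambda))$, where $1-\lambda$ is the spectral gap of one
period \cite{RSW,BEF}.

\paragraph{Application to Random Matchings and the Asynchronous Model.} Let the
matchings be independent of each other and of the process, and let each contain
any given edge with probability at least $p_{\min}$. Let $\Delta$ now be the maximum
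degree and $1-\lambda$ the spectral gap of the diffusion matrix with edge weights
$1/(2\Delta)$. An interval of
\[
\tau=O\left(\frac{\log(Kn)}{p_{\min}\,\Delta\,(1-\lambda)}\right)
\]
rounds is $(\max\{K,n\},1)$-smoothing with probability at least $1-1/n$
(\cite[Theorem~2.9]{SS}, as stated in the appendix of \cite{BEF}). Let each $I_j$
consist of $\lceil c\rceil+1$ such intervals. For large $n$ the sequence is then
$(K,k)$-good with probability at least $1-n^{-c}$, so $O(\tau)$ rounds suffice with
probability at least $1-2n^{-c}$. The asynchronous model is the case
$p_{\min}=1/|E|$.

\subsection{Comparison with Previous Results and Techniques}

For identical jobs, the monotone process with $\delta=1$ is the process of
\cite{BEF}. Theorem~\ref{thm:scalar} then gives discrepancy $2$, and the local
mixing condition of \cite{BEF} is not needed.

We take from \cite{BEF} the plan of first making the total excess linear in $n$ and
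then removing it. Our inequality \eqref{eq:free} plays the role of their
supermartingale for products over tokens. Their central device, a token height that
never increases, has no counterpart for vectors: a split that improves one resource
may worsen another, and it may leave the convex hull of all current loads.

Several other ingredients have precedents. Swapping nearly equal values is used in
quantized consensus \cite{KBS}, and simulating the continuous process in
\cite{ABS}. Our clouds are related to the formula for the survival probability of
a walk among Poisson moving traps \cite{DGRS}. Section~\ref{sec:max} uses ideas from
discrepancy theory: colorings with bounded covariance \cite{BDG}, obtaining a
distribution over colorings by the minimax theorem \cite{DGLN}, and regularizing the
maximum by a barrier \cite{PV}.

\section{An Outline of the Analysis}\label{sec:outline}

\subsection{Technical Contributions}

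\paragraph{Energy in place of height.} Define the \emph{energy} of node $u$ as
$Q_u:=\|X_u-\zeta\|^2/R^2$. The threshold is chosen so that a split gains more from
convexity than it loses through rounding. As a result the total \emph{excess}
$\sum_u(Q_u-64)_+$ never increases, although the largest energy may.

\paragraph{Clouds.} We trace excess backward in time. Wherever it was, the energy was
above $64$. We record this information in a weight vector $a\in[0,1]^V$ that is
averaged along the matchings and reset to $1$ at the position of the excess. An
exponential moment bound shows that each unit of weight added costs a constant
factor in probability. A deterministic lemma shows that \emph{every} backward path
adds $\Omega(\log n)$ weight in each of a constant number of blocks. Hence $O(1)$
blocks remove all excess.

\paragraph{Sorting errors by size.} In the maximum norm, errors of size $\sqrt d$
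with random signs may accumulate to $\sqrt{d\log d}$, even at a typical node. To
prevent this, nodes record their errors in registers of geometrically decreasing
capacity. A coordinate whose first $j$ registers are nearly full is split with a
tolerance that is $2^j$ times smaller. Such coordinates are usually rare enough for
the Koml\'os theorem to provide the split.

\subsection{Putting the Pieces Together}

After $I_0$ the total energy is at most $4n$, by Lemma~\ref{lem:energy} or, for the
maximum norm, by Proposition~\ref{prop:phase1}. Proposition~\ref{prop:main} then
shows that after $O(1)$ further blocks every node has energy below $65$. For scalar
weights we apply the cloud argument to the loads themselves, which gives the sharper
constant.

\section{Summary and Open Problems}\label{sec:open}

In the Euclidean norm, a memoryless pairwise rule matches the centralized guarantee
$O(\delta)$ within the spectral bound. With auxiliary memory, pairwise exchanges
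also match Spencer's bound. We leave three questions open. Can a memoryless rule
reach $o(d)$ in the maximum norm for demands in $[-1,1]^d$? For demands of Euclidean
norm at most $1$, Theorem~\ref{thm:two}(a) and the Koml\'os theorem give
$O(\sqrt{\log d})$ in the maximum norm; is $O(1)$ possible? Finally, can our bounds
be obtained while moving few jobs in each exchange?

\section{Clouds and Concentration Results}\label{sec:tools}

From now on the matchings are fixed. We process the edges of each matching one at a
time and call these \emph{steps}. We renumber time so that $\M^{(s)}$ is the matrix
of the single edge $\{u_s,v_s\}$. This does not change the matrix of any interval of
rounds. Let $\F_s$ be the history up to and including step $s$. Weight vectors are
columns, and $\1_w$ is the indicator vector of node $w$. An event holds \emph{with
overwhelming probability} if it fails with probability $\exp(-n^{\Omega(1)})$, with
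absolute constants.

\subsection{The Cloud Lemma}

A \emph{cloud} is a pair $(w,a)$ with $w\in V$, $a\in[0,1]^V$ and $a_w=1$. Given a
cloud and a step $s$, put
\[
a':=\M^{(s)}a,\qquad\gamma:=1-a'_w\in[0,1/2].
\]
The \emph{predecessors} of $(w,a)$ are the clouds $(z,a'+\gamma\1_z)$ with
$\M^{(s)}_{z,w}>0$. If $w$ is not on the edge of step $s$, then $\gamma=0$ and the
only predecessor is $(w,a')$. Otherwise there is one predecessor for each endpoint.

\begin{lemma}[Cloud Lemma]\label{lem:cloud}
Suppose that steps $t_0+1,\dots,t$ contain $k$ disjoint blocks, where
$k\log n\le\sqrt n$. Let $\kappa>0$, and let $F_{t_0},\dots,F_t$ be nonnegative
functions on clouds such that $F_{t_0}\le B$ and, for all $t_0<s\le t$ and all
clouds,
\begin{equation}\label{eq:rec}
F_s(w,a)\le\exp(-\kappa\gamma)\sum_{z\in V}\M^{(s)}_{z,w}\,
F_{s-1}(z,a'+\gamma\1_z).
\end{equation}
Then $F_t(w,\1_w)\le B\exp(\kappa)\,n^{-\kappa k/3}$ for every $w\in V$.
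\end{lemma}

\begin{proof}
Start from $(w_t,a_t):=(w,\1_w)$. Let $(w_{s-1},a_{s-1})$ be a predecessor of
$(w_s,a_s)$ that maximizes $F_{s-1}$, and let $\gamma_s$ be the corresponding value
of $\gamma$. Since $\|a_{s-1}\|_1=\|a_s\|_1+\gamma_s$, iterating \eqref{eq:rec} gives
\[
F_t(w,\1_w)\le B\exp\bigl(-\kappa(\|a_{t_0}\|_1-1)\bigr).
\]
It remains to show $\|a_{t_0}\|_1\ge(k/3)\log n$. This holds if
$\|a_{t_0}\|_1\ge\sqrt n/2$, so assume that $\|a_s\|_1<\sqrt n/2$ for all $s$.

The vector $a_{s-1}$ arises from $\M^{(s)}a_s$ by raising one entry from
$1-\gamma_s$ to $1$. By convexity, $4^{-\gamma}\le1-\gamma$ on $[0,1/2]$. Hence,
entrywise,
\[
a_{s-1}\le4^{\gamma_s}\,\M^{(s)}a_s .
\]
Consider a block $[s_1,s_2]$ and let $\Gamma:=\sum_{s=s_1}^{s_2}\gamma_s$. Then
$a_{s_1-1}\le4^\Gamma\M^{[s_1,s_2]}a_{s_2}$. Evaluating at $w_{s_1-1}$ and using
\eqref{eq:block},
\[
1\le4^\Gamma\cdot\frac2n\cdot\|a_{s_2}\|_1\le\frac{4^\Gamma}{\sqrt n}.
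\]
Thus $\Gamma\ge(\log n)/3$. Summing over the $k$ blocks completes the proof.
\end{proof}

\subsection{The Influence of a Rounding Error}

A \emph{noise process} $Y$ starts with the value $0\in\R^d$ at every node. In step
$s$ the values at $u_s$ and $v_s$ are replaced by their mean plus and minus
$\sigma_se_s$, respectively. Here $e_s$ is bounded and may depend on the past, and
$\sigma_s$ is a uniform sign independent of $e_s$ and $\F_{s-1}$. In our processes,
$X-\xi$ is a noise process.

An \emph{observer} is a pair $(r,\pi)$ consisting of a time and a probability vector
on $V$. Put $\pi_s:=\M^{[s+1,r]}\pi$ for $s\le r$ and $\pi_s:=0$ for $s>r$, and let
$g_s:=\pi_s(u_s)-\pi_s(v_s)$. By linearity,
\begin{equation}\label{eq:repr}
\sum_{w\in V}\pi(w)Y_w^{(r)}=\sum_s g_s\,\sigma_se_s .
\end{equation}
The first statement below is known \cite{SS,BEF}.

\begin{lemma}\label{lem:influence}
\begin{enumerate}
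\item Every observer satisfies $\sum_sg_s^2\le2$.
\item Consider observers indexed by $i$, with weights $\nu_i\ge0$ such that
$\sum_i\nu_i\le2n$ and $\sum_i\nu_i\pi^i_s(w)\le2$ for all $s$ and $w$. Then
$\sum_s\bigl(\sum_i\nu_i|g_s^i|\bigr)^2\le16\,n\log n$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $s\le r$, the vector $\pi_{s-1}$ arises from $\pi_s$ by averaging two entries.
So $\|\pi_s\|_2^2-\|\pi_{s-1}\|_2^2=g_s^2/2$, and the first statement follows by
summation.

Put $\beta_s:=\pi_s(u_s)+\pi_s(v_s)$, with the convention $0/0=0$. By Pinsker's
inequality on two points, the averaging raises the entropy by at least
$g_s^2/(2\beta_s)$. Hence $\sum_sg_s^2/\beta_s\le2\log n$ for each observer. By
Cauchy--Schwarz,
\[
\Bigl(\sum_i\nu_i|g_s^i|\Bigr)^2
\le\Bigl(\sum_i\nu_i\beta_s^i\Bigr)\sum_i\nu_i\frac{(g_s^i)^2}{\beta_s^i}
\le4\sum_i\nu_i\frac{(g_s^i)^2}{\beta_s^i}.
\]
Summing over $s$ gives the second statement.
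\end{proof}

\subsection{Reducing the Energy to Linear}

Fix a time $t$. Let $g_s^w$ be the coefficients of the observer $(t,\1_w)$, and define
\begin{equation}\label{eq:omega}
\omega_s:=\sum_{w\in V}(g_s^w)^2,\qquad\text{so that}\qquad\sum_s\omega_s\le2n .
\end{equation}

\begin{lemma}\label{lem:energy}
Let the norm be $D$-smooth, and let $Y$ be a noise process with $\|e_s\|\le b$ for all
$s$. With overwhelming probability,
\[
\sum_{w\in V}\|Y_w^{(t)}\|^2\le D^2\sum_s\omega_s\|e_s\|^2+Db^2n^{7/8}.
\]
Without the last term, the inequality holds in expectation.
\end{lemma}

\begin{proof}
Let $Z_s^w:=\sum_{i\le s}g_i^w\sigma_ie_i$ and $\Phi_s:=\sum_w\|Z_s^w\|^2$. By
\eqref{eq:repr}, $Z_t^w=Y_w^{(t)}$. Let $\Phi_s^\pm$ be the values of $\Phi_s$ for
$\sigma_s=\pm1$. Smoothness gives
\begin{equation}\label{eq:phi}
\Phi_s\le\Phi_{s-1}+D^2\omega_s\|e_s\|^2+\sigma_s(\Phi_s^+-\Phi_s^-)/2 .
\end{equation}
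The last terms are martingale differences, which proves the claim on the expectation.

Let $\Lambda:=Dbn^{1/8}$. By Lemma~\ref{lem:influence}(1) and
Theorem~\ref{thm:pinelis}, $\|Z_s^w\|\le\Lambda$ for all $s$ and $w$, except with
probability $2n\exp(-n^{1/4}/4)$. If this bound holds at time $s-1$, then the triangle
inequality gives
\[
|\Phi_s^+-\Phi_s^-|/2\le\sum_w2b|g_s^w|(\Lambda+b)\le4b\Lambda\sum_w|g_s^w| .
\]
Stop the martingale when the bound first fails. The observers $(t,\1_w)$ with weights
$1$ satisfy the assumptions of Lemma~\ref{lem:influence}(2), so the squares of these
increment bounds sum to $O(b^2\Lambda^2n\log n)$. By Azuma's inequality, the stopped
martingale exceeds $b\Lambda n^{3/4}=Db^2n^{7/8}$ with probability
$\exp(-\Omega(\sqrt n/\log n))$. Now sum \eqref{eq:phi} over $s$.
\end{proof}

\section{Balancing a Linear Amount of Energy}\label{sec:linear}

In this section the norm is arbitrary. We call a splitter \emph{$\rho$-smooth at
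$\zeta$} if its output loads $m\pm e$ always satisfy
\begin{equation}\label{eq:smooth}
\|2e\|\le\rho\qquad\text{and}\qquad
\|m+e-\zeta\|^2+\|m-e-\zeta\|^2\le2\|m-\zeta\|^2+\rho^2 .
\end{equation}
In a $D$-smooth norm, every $\delta$-splitter is $D\delta$-smooth at every center.

\begin{proposition}\label{prop:main}
Run the threshold process with center $\zeta$, a splitter that is $\rho$-smooth at
$\zeta$, and $R=40\rho$. Suppose that $\sum_u\|x_u^{(0)}-\zeta\|^2\le4nR^2$ and that
steps $1,\dots,t$ consist of $k+1$ blocks, where $k\log n\le\sqrt n$. With probability
at least $1-220\,n^{2-2k/3}$, the discrepancy is at most $650\rho$ from step $t$ on.
\end{proposition}

Scale so that $R=1$, and define
\[
Q_u^{(s)}:=\|X_u^{(s)}-\zeta\|^2,\qquad\varphi(q):=(q-64)_+ .
\]
For $a\in[0,1]^V$ let
\[
\Psi_s(a):=\exp\Bigl(\sum_{u\in V}f(a_u)\,Q_u^{(s)}\Bigr),
\qquad\text{where}\quad f(y):=\frac y4-\frac{y^2}{16}.
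\]
On $[0,1]$ we have $0\le f(y)\le y/4$ and $1/8\le f'(y)\le1/4$. The proposition follows
from two lemmas, which are proved after it.

\begin{lemma}\label{lem:step}
Let $Q_u,Q_v$ be the energies of the matched nodes before a step, and let $q_1\ge q_2$
be the energies of the two bundles formed. Then
\[
\text{\rm(i) }q_1+q_2\le Q_u+Q_v,\qquad
\text{\rm(ii) }\sqrt{q_1}-\sqrt{q_2}\le1,\qquad
\text{\rm(iii) }\varphi(q_1)+\varphi(q_2)\le\varphi(Q_u)+\varphi(Q_v).
\]
\end{lemma}

\begin{lemma}[Key Lemma]\label{lem:key}
For every step $s$ and every $a\in[0,1]^V$,
\begin{equation}\label{eq:free}
\E[\Psi_s(a)\mid\F_{s-1}]\le\Psi_{s-1}(\M^{(s)}a).
\end{equation}
Moreover, for every cloud $(w,a)$,
\begin{equation}\label{eq:root}
\E\bigl[\varphi(Q_w^{(s)})\Psi_s(a)\mid\F_{s-1}\bigr]
\le\exp(-4\gamma)\sum_z\M^{(s)}_{z,w}\,\varphi(Q_z^{(s-1)})\,
\Psi_{s-1}(a'+\gamma\1_z).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
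Let $t_0$ be the end of the first block. By \eqref{eq:block}, every entry of
$\M^{[1,t_0]}a$ is at most $2\|a\|_1/n$. The initial total energy is at most $4n$, so
iterating \eqref{eq:free} gives
\[
\E[\Psi_{t_0}(a)]\le\Psi_0(\M^{[1,t_0]}a)\le\exp(2\|a\|_1).
\]
Define
\[
F_s(w,a):=\exp(-2\|a\|_1)\cdot\E\bigl[\varphi(Q_w^{(s)})\Psi_s(a)\bigr].
\]
By Lemma~\ref{lem:step}(i) no energy ever exceeds $4n$, and hence $F_{t_0}\le4n$. Since
$\|a'+\gamma\1_z\|_1=\|a\|_1+\gamma$, inequality \eqref{eq:root} gives \eqref{eq:rec}
with $\kappa=2$. As $\Psi_t\ge1$, Lemma~\ref{lem:cloud} yields
\[
\E\sum_w\varphi(Q_w^{(t)})\le\exp(2)\sum_wF_t(w,\1_w)\le4\exp(4)\,n^{2-2k/3}.
\]
By Markov's inequality, $\sum_w\varphi(Q_w^{(t)})<1$ with the claimed probability. This
sum never increases, by Lemma~\ref{lem:step}(iii). So from step $t$ on all energies are
below $65$, and the discrepancy is at most $2\sqrt{65}\cdot40\rho\le650\rho$.
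\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Suppose that the bundles are kept. Then (i) and (iii) are equalities. Since
$\|m-\zeta\|\le(\sqrt{Q_u}+\sqrt{Q_v})/2$, the left side of \eqref{eq:gap} is at least
$(\sqrt{Q_u}-\sqrt{Q_v})^2/2$. It is also at most $1/2$, which proves (ii).

Suppose that the splitter is applied. Recall that $\rho=1/40$. By \eqref{eq:gap} and
\eqref{eq:smooth},
\[
q_1+q_2\le Q_u+Q_v-\tfrac12+\rho^2,\qquad\sqrt{q_1}-\sqrt{q_2}\le\rho .
\]
This proves (i) and (ii). Statement (iii) is trivial if $q_1\le64$, and it follows from
(i) if $q_2\ge64$. In the remaining case $\sqrt{q_2}<8$, so $q_1-q_2\le\rho(16+\rho)$.
Therefore
\[
q_1=\frac{q_1+q_2}2+\frac{q_1-q_2}2
\le\frac{Q_u+Q_v}2-\frac14+8\rho+\rho^2\le\max\{Q_u,Q_v\}.
\]
Together with $\varphi(q_2)=0$, this gives (iii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Let $\{u,v\}$ be the edge of step $s$. Condition on $\F_{s-1}$ and on the two bundles, so
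that only the coin is random. Use the notation of Lemma~\ref{lem:step} and put
\[
S:=\frac{Q_u+Q_v}2,\qquad\bar f:=\frac{f(a_u)+f(a_v)}2,\qquad
\beta:=\frac{f(a_u)-f(a_v)}2 .
\]
The two nodes contribute $\bar f(q_1+q_2)\pm\beta(q_1-q_2)$ to the exponent of
$\Psi_s(a)$, with a uniform sign. By (i) and (ii),
\[
q_1+q_2\le2S,\qquad q_1-q_2\le\sqrt{q_1}+\sqrt{q_2}\le2\sqrt S .
\]
By the choice of $f$,
\[
|\beta|\le\frac{|a_u-a_v|}8,\qquad
f\Bigl(\frac{a_u+a_v}2\Bigr)=\bar f+\frac{(a_u-a_v)^2}{64}\ge\bar f+\beta^2 .
\]

\emph{Proof of \eqref{eq:free}.} Since $\cosh y\le\exp(y^2/2)$, the expected factor
contributed by $u$ and $v$ is at most
\[
\exp(2S\bar f)\cosh(2\beta\sqrt S)\le\exp\bigl(2S(\bar f+\beta^2)\bigr)
\le\exp\Bigl(2S\,f\Bigl(\frac{a_u+a_v}2\Bigr)\Bigr).
\]
The right side is their factor in $\Psi_{s-1}(\M^{(s)}a)$. All other factors are
unchanged.

\emph{Proof of \eqref{eq:root}.} If $w\notin\{u,v\}$, then $\gamma=0$ and $Q_w$ does not
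change, so the claim follows from \eqref{eq:free}. Let $w\in\{u,v\}$. Then
$|a_u-a_v|=2\gamma$ and $|\beta|\le\gamma/4$. For both outcomes of the coin we thus have
$\Psi_s(a)\le\Psi_{s-1}(a')\exp(\gamma\sqrt S/2)$. With (iii), the left side of
\eqref{eq:root} is at most
\begin{equation}\label{eq:left}
\frac{\varphi(Q_u)+\varphi(Q_v)}2\,\Psi_{s-1}(a')\exp(\gamma\sqrt S/2).
\end{equation}
We may assume $\varphi(Q_u)+\varphi(Q_v)>0$. Let $T$ be the mean of $Q_u$ and $Q_v$ with
weights proportional to $\varphi(Q_u)$ and $\varphi(Q_v)$. Since $\varphi$ is
nondecreasing and vanishes on $[0,64]$, we have $T\ge\max\{S,64\}$. Consequently
\begin{equation}\label{eq:T}
\frac T8=\frac T{16}+\frac T{16}\ge\frac{\sqrt T}2+4\ge\frac{\sqrt S}2+4 .
\end{equation}
From $f'\ge1/8$ we get
$\Psi_{s-1}(a'+\gamma\1_z)\ge\Psi_{s-1}(a')\exp(\gamma Q_z/8)$ for $z\in\{u,v\}$. By
Jensen's inequality, the sum on the right side of \eqref{eq:root} is at least
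\[
\frac{\varphi(Q_u)+\varphi(Q_v)}2\,\Psi_{s-1}(a')\exp(\gamma T/8).
\]
By \eqref{eq:T}, this is at least $\exp(4\gamma)$ times \eqref{eq:left}.
\end{proof}

\section{The Maximum Norm}\label{sec:max}

Throughout this section $d\ge2$, all demands lie in $[-1,1]^d$, and $\eta:=36\sqrt d$.

\subsection{Splitting with Prescribed Tolerances}

\begin{lemma}\label{lem:tol}
Let $\theta_1,\dots,\theta_d>0$ satisfy $\sum_i(\eta/\theta_i)^2\le2d$. Every set of jobs
has a random split, with loads $m\pm e$, such that always $|e_i|\le\theta_i$ for all $i$,
and
\[
\E\langle y,e\rangle^2\le\sum_i\theta_i^2y_i^2\qquad\text{for all }y\in\R^d .
\]
\end{lemma}

\begin{proof}
Write $\hat x:=(x_i/\theta_i)_{i\le d}$. Every demand $x$ satisfies
$\|\hat x\|_2^2\le2/36^2$. Let $A$ be a positive semidefinite matrix of trace $1$, and let
$U$ be an orthogonal matrix whose rows are eigenvectors of $A$. The vectors
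$(\hat x,U\hat x)\in\R^{2d}$ have Euclidean norm at most $2/36$. A choice of signs
corresponds to a split, and the signed sum of the demands is $2e$. So
Theorem~\ref{thm:komlos} gives a split with $\|\hat e\|_\infty\le1$ and
$\|U\hat e\|_\infty\le1$. The latter implies $\hat e^{\mathsf T}A\hat e\le1$.

Now apply the minimax theorem to the finitely many splits with $\|\hat e\|_\infty\le1$ and
the compact convex set of all such $A$. It gives one distribution on these splits with
$\E[\hat e^{\mathsf T}A\hat e]\le1$ for every $A$. Taking $A$ of rank one proves the lemma.
\end{proof}

\subsection{Phase 1: Reaching Linear Energy}

Let $J:=\lceil(\log_2d)/5\rceil$, $\eta_j:=2^{-j}\eta$ and $d_j:=8^{-j}d$. Every node keeps
registers $Y^0,\dots,Y^J\in\R^d$, which are initially zero. A matched pair proceeds as
follows.
\begin{enumerate}
\item It computes the mean $\bar Y^j$ of its two registers with index $j$, for each $j$.
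The \emph{level} $\ell(i)$ of coordinate $i$ is the least $j<J$ with
$|\bar Y_i^j|\le5\eta_j$, or $J$ if there is none. The step is \emph{regular} if for every
$j\le J$ at most $d_j$ coordinates have level $j$.
\item In a regular step it applies Lemma~\ref{lem:tol} with $\theta_i=\eta_{\ell(i)}$. This
is allowed because $\sum_j4^jd_j\le2d$. Let $e^j$ agree with $e$ on the coordinates of
level $j$ and vanish elsewhere. In an irregular step it uses $\theta_i=\eta$ for all $i$,
and sets $e^J:=e$ and $e^j:=0$ for $j<J$.
\item The node that receives load $m\pm e$ sets its registers to $\bar Y^j\pm e^j$.
\end{enumerate}
Each $Y^j$ is a noise process, and $X-\xi=\sum_{j\le J}Y^j$. For $j<J$, an error of size at
most $\eta_j$ is added only to entries of size at most $5\eta_j$. So, by induction,
\begin{equation}\label{eq:cube}
\|Y_u^j\|_\infty\le6\eta_j\qquad\text{at all times, for all }u\in V\text{ and }j<J.
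\end{equation}
It remains to control $Y^J$. Fix a time $t$, take $\omega_r$ from \eqref{eq:omega}, and let
$W$ be the sum of $\omega_r$ over all irregular steps $r\le t$.

\begin{lemma}\label{lem:irregular}
We have $\E[W]=O(nd^{-2/5})$. Moreover, $W\le O(nd^{-2/5})+Jn^{3/4}$ except with
probability $J\exp(-\Omega(\sqrt n/\log n))$.
\end{lemma}

\begin{proof}
The means computed in step $r$ are seen by the observer $(r-1,\pi^r)$, where
$\pi^r:=(\1_{u_r}+\1_{v_r})/2$. We give it the weight $\omega_r$, denote its coefficients by
$g_s^r$, and first check the assumptions of Lemma~\ref{lem:influence}(2). Let
$\psi_r(w):=\|\M^{[r+1,t]}_{w,\cdot}\|_2^2\in[0,1]$. The parallelogram law gives
$\M^{(r)}\psi_r-\psi_{r-1}=\omega_r\pi^r/2$. Multiply by $\M^{[s+1,r-1]}$ and sum over
$r>s$. Entrywise, we obtain
\[
\sum_r\omega_r\pi_s^r=2\bigl(\M^{[s+1,t]}\psi_t-\psi_s\bigr)\le2 .
\]
Together with \eqref{eq:omega}, Lemma~\ref{lem:influence}(2) now yields
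\begin{equation}\label{eq:sq}
\sum_s\Bigl(\sum_r\omega_r|g_s^r|\Bigr)^2\le16\,n\log n .
\end{equation}

Fix $j<J$. For every $r$ define two martingales in $s$ by
\[
Z_s^r:=\sum_{i\le s}g_i^r\sigma_ie_i^j,\qquad
A_s^r:=\frac2{d_j\eta_j^2}\sum_{i\le s}g_i^r\sigma_i\langle Z_{i-1}^r,e_i^j\rangle ,
\]
where $e_i^j$ denotes the vector $e^j$ of step $i$. By \eqref{eq:repr}, $Z_t^r$ is the mean
$\bar Y^j$ of step $r$. Since $Z_s^r=\E[Z_t^r\mid\F_s]$, \eqref{eq:cube} implies
$\|Z_s^r\|_\infty\le6\eta_j$ for all $s$. The vector $e_s^j$ is supported on at most $d_j$
coordinates, which are determined by $\F_{s-1}$, and its entries have size at most $\eta_j$.
Hence
\begin{equation}\label{eq:incr}
|A_s^r-A_{s-1}^r|\le12|g_s^r|,\qquad
\E\bigl[(A_s^r-A_{s-1}^r)^2\mid\F_{s-1}\bigr]\le\frac{144\,(g_s^r)^2}{d_j}.
\end{equation}
The second bound is Lemma~\ref{lem:tol}, applied to the restriction of $Z_{s-1}^r$ to those
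coordinates. Expanding the square and using Lemma~\ref{lem:influence}(1), we also get
\[
\|Z_t^r\|_2^2\le d_j\eta_j^2\,(2+A_t^r).
\]
Suppose that more than $d_{j+1}$ coordinates have level $j+1$ in step $r$. Then
$\|Z_t^r\|_2^2>25\eta_j^2d_j/8>3d_j\eta_j^2$, and so $A_t^r>1$.

Let $h(y):=y^2$ for $|y|\le1$ and $h(y):=2|y|-1$ otherwise, and put
$H_s:=\sum_r\omega_rh(A_s^r)$. The steps just considered have total weight at most $H_t$.
Since $h(y+z)\le h(y)+h'(y)z+z^2$, \eqref{eq:incr} gives
\[
\sum_s\E[H_s-H_{s-1}\mid\F_{s-1}]\le\sum_r\omega_r\frac{288}{d_j}\le\frac{576\,n}{d_j}.
\]
Since $|h'|\le2$, it also gives $|H_s-H_{s-1}|\le24\sum_r\omega_r|g_s^r|$. Apply Azuma's
inequality with \eqref{eq:sq} to the martingale part of $H$. It shows that
$H_t\le576\,n/d_j+n^{3/4}$, except with probability $\exp(-\Omega(\sqrt n/\log n))$. In
addition, $\E[H_t]\le576\,n/d_j$.

Every irregular step is counted for some $j<J$, because level $0$ never has more than
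$d_0=d$ coordinates. As $\sum_{j<J}1/d_j\le8^J/d\le8d^{-2/5}$, summing over $j$ proves both
claims.
\end{proof}

\begin{proposition}\label{prop:phase1}
There is an absolute constant $C_1$ such that, at any fixed time $t$ of Phase~1, with
overwhelming probability $\sum_w\|X_w^{(t)}-\xi_w^{(t)}\|_\infty^2\le C_1nd$.
\end{proposition}

\begin{proof}
By \eqref{eq:cube}, $\|X_w-\xi_w\|_\infty\le12\eta+\|Y_w^J\|_\infty$. Apply
Lemma~\ref{lem:energy} to $Y^J$ in $\ell_p$, where $p:=\max\{2,\log d\}\ge J$ and $D^2\le p$.
We have $\|e_s^J\|_p\le3\eta$ in every step and $\|e_s^J\|_p\le3\eta d^{-1/5}$ in regular
steps. So, with overwhelming probability,
\[
\sum_w\|Y_w^J\|_\infty^2\le9p\eta^2\bigl(2nd^{-2/5}+W\bigr)+9\sqrt p\,\eta^2n^{7/8}.
\]
If $p\le n^{1/8}$, then Lemma~\ref{lem:irregular} and $pd^{-2/5}=O(1)$ show that the right
side is $O(n\eta^2)$ with overwhelming probability. If $p>n^{1/8}$, we use the two
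expectation bounds instead. They give
$\E\sum_w\|Y_w^J\|_\infty^2=O(n\eta^2pd^{-2/5})$, and here
$pd^{-2/5}=\exp(-\Omega(n^{1/8}))$. Markov's inequality finishes the proof.
\end{proof}

\subsection{Phase 2: A Norm with a Smooth Splitter}

\begin{lemma}\label{lem:norm}
There is a norm $N$ on $\R^d$ with $\|x\|_\infty\le N(x)\le4\|x\|_\infty$ such that, for
every center $\zeta$, some splitter is $51\eta$-smooth at $\zeta$ with respect to $N$.
\end{lemma}

\begin{proof}
Define
\[
N(x)^2:=\inf_{L>\|x\|_\infty}P(x,L),\qquad
P(x,L):=\frac1{2d}\sum_{i=1}^d\left(\frac{L^4}{(L-x_i)^2}+\frac{L^4}{(L+x_i)^2}\right).
\]
Each term is the square of a nonnegative, jointly convex function $L^2/(L\pm x_i)$. Hence
$N^2$ is convex. It is also even and homogeneous of degree two. We have $P(x,L)\ge L^2$, and
$P(x,2\|x\|_\infty)\le16\|x\|_\infty^2$ for $x\ne0$. So $N$ is a norm with the stated bounds.

Write $x:=m-\zeta$. If $\|x\|_\infty<8\eta$, use Lemma~\ref{lem:tol} with $\theta_i=\eta$.
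Then $N(2e)\le8\eta$ and $N(x+e)^2+N(x-e)^2\le2(36\eta)^2\le(51\eta)^2$.

Otherwise let $L>8\eta$ attain the infimum for $x$. It exists because $P(x,\cdot)$ tends to
infinity at both ends of its domain. From $P(x,L)=N(x)^2\le16L^2$ we get
$\sum_iL^2/(L-|x_i|)^2\le32d$. Thus Lemma~\ref{lem:tol} applies with
\[
\theta_i:=\alpha\,(L-|x_i|),\qquad\alpha:=4\eta/L\le1/2 .
\]
Then $N(2e)\le32\eta$. Replacing $x$ by $x\pm e$ changes each of the numbers $L-x_i$ and
$L+x_i$ by a factor $1\pm y$ with $|y|\le\alpha$. For $|y|\le1/2$ we have
$(1+y)^{-2}+(1-y)^{-2}\le2+10y^2$. Therefore
\[
N(x+e)^2+N(x-e)^2\le(2+10\alpha^2)P(x,L)\le2N(x)^2+2560\,\eta^2 .
\]
Since $2560\le51^2$, \eqref{eq:smooth} holds in both cases.
\end{proof}

\section{Proofs of the Main Results}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:euclid}]
In every step $\|e\|\le R/2$, whether or not the splitter is applied. Apply
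Lemma~\ref{lem:energy} with $D=1$ at the end of $I_0$. By \eqref{eq:omega}, with overwhelming
probability $\sum_w\|X_w-\xi_w\|^2\le nR^2$. At that time also
$\|\xi_w-\overline x\|\le\disc(\xi)\le\delta$ for all $w$. Hence
$\sum_w\|X_w-\overline x\|^2\le4nR^2$.

The process coincides with the threshold process with center $\overline x$, although the nodes
do not know $\overline x$. The splitter is $\delta$-smooth at this center. Condition on the
history up to the end of $I_0$, and apply Proposition~\ref{prop:main} with $\rho=\delta$ to the
blocks $I_1,\dots,I_k$. For $k$ large enough in terms of $c$, the total failure probability is
at most $n^{-c}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Phase~1 occupies $I_0$, and the estimates are compared during $I_1$. Let $\xi$ denote the
continuous loads at the end of $I_0$. By the positivity in \eqref{eq:block}, the smallest
estimate reaches every node during $I_1$. So all nodes use the same center $\zeta$, and
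$\|\xi_w-\zeta\|\le\disc(\xi)$ for all $w$.

(a) Use the given splitter in both phases, and let $\rho:=D\delta$ and $R:=40\rho$.
Lemma~\ref{lem:energy} with $b=\delta/2$ gives $\sum_w\|X_w-\xi_w\|^2\le n\rho^2$ after
Phase~1, with overwhelming probability. Since $\disc(\xi)\le\delta$, we have
$\sum_w\|X_w-\zeta\|^2\le4nR^2$. Apply Proposition~\ref{prop:main} to $I_2,\dots,I_k$.

(b) Use Phase~1 from Section~\ref{sec:max}. In Phase~2 use the norm $N$ and the splitter of
Lemma~\ref{lem:norm}. By Proposition~\ref{prop:phase1} and $\disc(\xi)\le\sqrt d$, with
overwhelming probability
\[
\sum_wN(X_w-\zeta)^2\le32(C_1+1)\,nd
\]
after Phase~1. Let $\rho:=C_2\sqrt d$ and $R:=40\rho$, where the absolute constant $C_2$ is so
large that $\rho\ge51\eta$ and the right side is at most $4nR^2$. Proposition~\ref{prop:main}
gives discrepancy at most $650\rho$ in the norm $N$, and hence in the maximum norm.
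\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scalar}]
Shift and scale the loads so that $\overline x=0$ and $\delta=1$. Put $\alpha:=\eps/4$. In this
proof we let
\[
\varphi(y):=(y-1-\alpha)_+,\qquad
\Psi_s(b):=\exp\bigl(\langle b,X^{(s)}\rangle-\|b\|_2^2/4\bigr)\quad\text{for }b\in\R^V .
\]
Let $\{u,v\}$ be the edge of step $s$. Then
$\langle b,X^{(s)}\rangle=\langle\M^{(s)}b,X^{(s-1)}\rangle\pm e\,(b_u-b_v)$, with a uniform
sign and $|e|\le1/2$. Also $\|b\|_2^2-\|\M^{(s)}b\|_2^2=(b_u-b_v)^2/2$. Using
$\cosh y\le\exp(y^2/2)$, we obtain
\begin{equation}\label{eq:hoeff}
\E[\Psi_s(b)\mid\F_{s-1}]\le\Psi_{s-1}(\M^{(s)}b).
\end{equation}
This is an exponential form of the Hoeffding bound in \cite{BEF}.

We claim that $F_s(w,a):=\E[\varphi(X_w^{(s)})\Psi_s(\alpha a)]$ satisfies \eqref{eq:rec} with
$\kappa=\alpha^2/2$. For $w\notin\{u,v\}$ this follows from \eqref{eq:hoeff}. Let
$w\in\{u,v\}$. For each $z\in\{u,v\}$ with $\varphi(X_z^{(s-1)})>0$ we have
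\begin{align*}
\langle a,X^{(s)}\rangle&\le\langle a',X^{(s-1)}\rangle+\gamma
\le\langle a'+\gamma\1_z,X^{(s-1)}\rangle-\alpha\gamma,\\
\|a'+\gamma\1_z\|_2^2-\|a\|_2^2&=(1-\gamma)^2-(1-2\gamma)^2\le2\gamma .
\end{align*}
Hence, for such $z$ and both outcomes of the coin,
\[
\Psi_s(\alpha a)\le\exp(-\alpha^2\gamma/2)\,\Psi_{s-1}\bigl(\alpha(a'+\gamma\1_z)\bigr).
\]
The process is monotone and $\varphi$ is convex, so
$\varphi(m+e)+\varphi(m-e)\le\varphi(X_u^{(s-1)})+\varphi(X_v^{(s-1)})$. The last two
inequalities prove the claim.

Let $t_0$ be the end of $I_1$, so that $|\xi_u^{(t_0)}|\le1/n$ for all $u$. Using
$\varphi(y)\le\exp(y)$ and then \eqref{eq:hoeff},
\[
F_{t_0}(w,a)\le\exp\Bigl(\frac{2\alpha+1}4\Bigr)\E[\Psi_{t_0}(\alpha a+\1_w)]
\le\exp\bigl(1+\langle\alpha a+\1_w,\xi^{(t_0)}\rangle\bigr)\le\exp(3).
\]
Let $t$ be the end of $I_k$. Whenever $\varphi(X_w^{(t)})>0$, we have $\Psi_t(\alpha\1_w)\ge1$.
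So Lemma~\ref{lem:cloud} and Markov's inequality give
\[
\Pr\bigl[X_w^{(t)}\ge1+2\alpha\bigr]\le\frac{F_t(w,\1_w)}\alpha
\le\frac{\exp(4)}\alpha\,n^{-\alpha^2(k-1)/6}.
\]
The same argument applies to $-X$. For a suitable $k=O((c+1)/\eps^2)$, a union bound shows that
all loads lie in $[-1-\eps/2,\,1+\eps/2]$ with probability at least $1-n^{-c}$. By monotonicity
they stay there.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:norms}]
We recall the standard splitter. For demands $y_j$ of Euclidean norm at most $1$, take an
extreme point of $\{z:\ |z_j|\le1,\ \sum_jz_jy_j=0\}$. At most $d$ of its entries differ from
$\pm1$. Rounding these independently and without bias gives a signed sum with expected squared
norm at most $d$. So a $\sqrt d$-splitter exists, and Theorem~\ref{thm:euclid} applies.

For an arbitrary norm, John's theorem gives a Euclidean norm $|\cdot|$ with
$\|x\|\le|x|\le\sqrt d\,\|x\|$. Apply Theorem~\ref{thm:euclid} to $|\cdot|$ with $\delta=d$.

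For the lower bounds, take $\lfloor n/2\rfloor$ copies of each standard basis vector. All loads
are integral, while every coordinate of $\overline x$ lies in $[1/3,1/2]$. So every load differs
from $\overline x$ by at least $1/3$ in each coordinate. Finally,
$\disc(X)\ge\|X_u-\overline x\|$ for every $u$.
\end{proof}

Suppose now that node $u$ has a positive integer speed $s_u$, and let $n':=\sum_us_u$.
Discrepancy and smoothing then refer to the normalized loads $X_u/s_u$, which matched nodes
equalize in the continuous process.

\begin{corollary}\label{cor:speeds}
Let $2\max_u\|x_u^{(0)}\|\le K\delta$. Suppose that $I_0$ is $(2K,1)$-smoothing and that
$I_1,\dots,I_k$ are $(2n',1)$-smoothing. Then pairwise exchanges attain the bounds of
Theorems~\ref{thm:euclid} and~\ref{thm:scalar} for the normalized loads, with $n'$ in place of
$n$.
\end{corollary}

\begin{proof}
Let node $u$ simulate $s_u$ virtual nodes, one of which initially holds all its jobs. In each
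round, every matched pair and every unmatched node performs a fixed number of sweeps through all
pairs of its virtual nodes. As this number grows, the matrix of the round converges to exact
averaging within each group. The limit acts by first averaging within each node, which does not
increase the discrepancy, and then applying the continuous process with speeds. So, for
sufficiently many sweeps, the sequence on the $n'$ virtual nodes is $(K,k)$-good, and the
theorems apply to it. Each normalized load is an average of virtual loads.
\end{proof}

\appendix
\section{Assorted Tools}

\begin{theorem}[{Pinelis \cite[Theorem~3.5]{Pi}}]\label{thm:pinelis}
Let $Z_0=0,Z_1,\dots,Z_t$ be a martingale in a finite-dimensional space with a $D$-smooth norm.
Suppose that $\|Z_s-Z_{s-1}\|\le b_s$ for constants $b_s$. Then for all $\Lambda>0$,
\[
\Pr\Bigl[\max_{s\le t}\|Z_s\|\ge\Lambda\Bigr]
\le2\exp\left(-\frac{\Lambda^2}{2D^2\sum_sb_s^2}\right).
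\]
\end{theorem}

The case of the real line, with $D=1$, is Azuma's inequality.

\begin{theorem}[Koml\'os theorem; Guo, Fang and Lu, with the constant of \cite{KL}]
\label{thm:komlos}
For every finite family of vectors $y_j$ with $\|y_j\|_2\le1$, in any dimension, there are signs
$z_j\in\{-1,1\}$ such that $\|\sum_jz_jy_j\|_\infty\le36$.
\end{theorem}

\end{document}
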